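# Toward Learning Active Sets from Local Perturbations: Decision Trees and DNF Formulas under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can benefit greatly from querying an annotator, but the annotator may be reliable only on inputs close to real data. Awasthi, Feldman and Kanade (2013) formalized this setting with local membership queries. They left open whether decision trees of unrestricted depth are efficiently learnable under all locally smooth distributions, and their DNF algorithm applies only to the uniform distribution. We study both problems through the active set, the features that determine a sample's label. We settle the first with a polynomial-time algorithm that uses logarithmically local queries. For the second, we learn polynomial-size DNF formulas under every locally smooth distribution in time $n^{O(\log\log n)}$, flipping only one feature per query and returning a DNF formula. To our knowledge, the best previous bound with a DNF hypothesis was $n^{O(\log n)}$, even under the uniform distribution with unrestricted queries. A reduction from learning juntas gives evidence that the new exponent is optimal for single-feature queries.

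## 1 Introduction

Membership queries have led to some of the strongest algorithms in learning theory, including those for decision trees (Bshouty, 1995) and DNF formulas (Jackson, 1997). However, these algorithms ask about synthetic inputs that may look nothing like the data. Awasthi et al. (2013) therefore proposed that a learner should query only points within a small Hamming distance of its samples.

Perturbations of samples play a different role in the study of human-aligned models. Wang et al. (2022) describe a labeling function by its *active set*, the features it needs to label a sample. They then count the samples that a model predicts correctly but on which a perturbation of certain features changes the prediction. This count exposes reliance on the wrong features.

A toy example shows how such a count can also drive learning. Let $f=(x_1\wedge x_2)\vee(\neg x_1\wedge x_3)$. When all three features are true, only flipping $x_2$ changes the label, which suggests the incorrect rule "$x_2$ implies $f$." Now take the sample where $x_1,x_2$ are true and $x_3$ is false. The rule predicts it correctly, but flipping $x_1$, which the rule ignores, changes the label. This one sample both refutes the rule and identifies its missing literal.

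In this paper, we show that this repair works for every DNF formula under every locally smooth distribution. We then test perturbations of several features together, which resolves the question of Awasthi et al. about decision trees.

## 2 Related Work

We discuss earlier methods according to the queries they use. Here the target size and inverse error are polynomial in the dimension $n$.

**Local Queries.** With $O(\log n)$-local queries, Awasthi et al. (2013) learn logarithmic-depth trees under smooth distributions and general trees under product distributions, both in polynomial time. They also learn DNF formulas under the uniform distribution in time $n^{O(\log\log n)}$. Bary-Weisberg et al. (2020) use 1-local queries to learn DNF formulas under a promise that the terms have "evident" examples, whose neighbors reveal a whole term. They also show that local queries do not help to learn general DNF formulas under arbitrary distributions.

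**Unrestricted Queries or No Queries.** Jackson (1997) learns DNF formulas under the uniform distribution in polynomial time, using unrestricted queries and returning a majority of parities. Heidari and Khardon (2025) extend the Fourier approach to certain Bayesian networks. For DNF hypotheses, Verbeurgt (1990) obtains time $n^{O(\log n)}$ by enumerating short terms, an argument that also applies to smooth distributions. Alman et al. (2025) give distribution-free quasipolynomial algorithms for finding one term, and for learning formulas whose terms have equal length. Blanc et al. (2022) properly learn decision trees under the uniform distribution in time $n^{O(\log\log n)}$.

**Relation to Previous Works.** Table 1 summarizes the comparison.

| Target | Distribution | Locality | Time | DNF output | Reference |
|---|---|---|---|---|---|
| Log-depth trees | smooth | $O(\log n)$ | polynomial | no | Awasthi et al. |
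| Trees | product | $O(\log n)$ | polynomial | no | Awasthi et al. |
| **Trees** | **smooth** | $O(\log n)$ | polynomial | no | **Theorem 4.2** |
| DNF | smooth | no queries | $n^{O(\log n)}$ | yes | Verbeurgt's argument |
| DNF | uniform | unrestricted | polynomial | no | Jackson |
| DNF | uniform | $O(\log n)$ | $n^{O(\log\log n)}$ | no | Awasthi et al. |
| **DNF** | **smooth** | **1** | $n^{O(\log\log n)}$ | **yes** | **Theorem 4.1** |

*Table 1: Comparison of guarantees.*

From Wang et al. (2022) we take the idea of auditing an active set through correctly predicted samples. We do not rely on their theorems. Our DNF analysis also uses minimal sensitive blocks (Nisan, 1991) and an entropy version of the coding argument of Paturi et al. (1999).

Our tree algorithm uses the level-by-level nonvanishing test of Awasthi et al. and the Fourier norm bound of Kushilevitz and Mansour (1993). The additions that remove the depth restriction are Theorems 3.2 and 3.3.

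## 3 Understanding Active Sets under Local Perturbations

**Roadmap.** We first set up the learning problem. We then define the discrepancy of a candidate active set, and show that the samples it counts reveal missing literals. Finally, we show that tests of joint perturbations transfer between smooth distributions. Proofs are in the appendix.

### 3.1 Notations & Background

The feature space is $\mathcal X=\{-1,1\}^n$, with an unknown distribution $\mathbf P$ and labeling function $f:\mathcal X\to\{0,1\}$. The error of a model $\theta$ is $\mathbf P(\theta\ne f)$. We write $x^B$ for $x$ with the features in $B$ flipped, and $x^i$ for $x^{\{i\}}$.

A *term* $T$ is a set of literals on distinct features, read as a conjunction. Its feature set is $\operatorname{var}(T)$, its width is $|T|$, and its indicator is $\mathbb I_T$. We use three assumptions.

- **A1: Local Smoothness.** For a known constant $\alpha\ge1$, we have $\mathbf P(x)\le\alpha\mathbf P(x^i)$ for all $x,i$.
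- **A2: Succinct Labeling Function.** The function $f$ is a disjunction of at most $s$ terms of arbitrary width, where $s$ is known.
- **A3: $r$-Local Annotation.** The learner draws independent samples from $\mathbf P$. It may query $f$ within Hamming distance $r$ of any drawn sample.

For decision trees, we use a special case of **A2**.

- **A2′: Disjoint Terms.** In addition to **A2**, no input satisfies two terms of $f$.

A decision tree with at most $s$ leaves satisfies **A2′**, with one term for each positive leaf.

Put $\beta=1/(1+\alpha)$. Assumption **A1** is preserved by taking marginals and by conditioning on feature values. Given the values of any other features, each feature takes either value with probability between $\beta$ and $1-\beta$. In particular,
$$\mathbf P(\mathbb I_T=1)\le(1-\beta)^{|T|}\le e^{-\beta|T|}.\tag{1}$$
Throughout, $0<\epsilon\le1/16$ and $0<\delta\le1/2$. Hidden constants and polynomial degrees depend only on $\alpha$.

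### 3.2 Error Bound of a Candidate Active Set

A candidate active set is a term $A$, proposed as sufficient for a positive label. Its error is
$$\operatorname{err}(A)=\mathbf P(\mathbb I_A=1,\ f=0).$$
Let $\operatorname{sens}(z)=\{i:f(z^i)\ne f(z)\}$, and define
$$Z(A)=\{z:\mathbb I_A(z)=f(z)=1,\ \operatorname{sens}(z)\not\subseteq\operatorname{var}(A)\},\qquad c(A)=\mathbf P(Z(A)).$$
The *discrepancy* $c(A)$ counts samples that $A$ predicts correctly although their label depends on a feature that $A$ ignores. Membership of a sample in $Z(A)$ can be decided with 1-local queries.

Given a width parameter $w\ge1$, a *repair* of $A$ has three steps.

1. Draw $z$ from $\mathbf P$ conditioned on $Z(A)$.
2. Draw $j\ge1$ with probability $2^{-j}$. Draw $\min(j,w)$ independent uniform elements of $\operatorname{sens}(z)\setminus\operatorname{var}(A)$, and call the resulting set $B$.
3. Form $A'$ by adding to $A$ the literals that $z$ satisfies on $B$.

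**Theorem 3.1 (The Discrepancy Reveals the Active Set).** *Assume **A1** and **A2**. For $0<\eta<1$, put*
$$W=\left\lceil\beta^{-1}\ln\frac{2s}{\beta^w\eta}\right\rceil,\qquad L=1+\alpha\beta^{-1}W\ln\frac1\eta.\tag{2}$$
*Let $T$ be a term of $f$ with $|T|\le w$, and let $A\subseteq T$ have $\operatorname{err}(A)>\eta$. Then*
$$\beta^w\operatorname{err}(A)\le c(A)\le L\operatorname{err}(A),\tag{3}$$
*and a repair of $A$ satisfies*
$$\mathbb E\Big[\mathbb I[A'\subseteq T]\,(2\alpha W)^{|B|}\Big]\ge\frac1{2L}.\tag{4}$$

Intuitively, a correct repair may be exponentially unlikely, but only if it recovers correspondingly many literals. The cost per literal is polynomial in $W$ and $L$, and does not depend on $n$.

### 3.3 In Comparison to the View of Fourier Analysis

For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$. Let $\widehat f(S)$ be the mean of $f\chi_S$ under the *uniform* distribution. The joint effect of perturbing the features in $S$ is
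$$\partial_Sf(x)=2^{-|S|}\sum_{B\subseteq S}\chi_S(x^B)f(x^B),\qquad \iota(S)=\mathbf P(\partial_Sf\ne0).$$
We can estimate $\iota(S)$ with $|S|$-local queries.

The uniform mean of $\partial_Sf$ is $\widehat f(S)$. However, a smooth distribution can be almost disjoint from the uniform distribution, so local queries need not reach typical uniform inputs. The next two results bridge this gap without a divergence term.

**Theorem 3.2 (Cross-domain Transfer).** *There is a constant $C=C(\alpha)$ with the following property. Let $\mathbf P$ and $\mathbf P'$ satisfy **A1**, and let $q$ be a real linear combination of at most $s$ term indicators. For $0<\tau\le1$,*
$$\mathbf P'(q\ne0)\ge\tau\quad\Longrightarrow\quad\mathbf P(q\ne0)\ge\left(\frac{\tau}{2s}\right)^C.$$

**Theorem 3.3.** *Assume **A1** and **A2′**. For an integer $d\ge1$ and $\tau>0$, let*
$$p^\star=\sum_{|S|\le d,\ |\widehat f(S)|\ge\tau}\widehat f(S)\chi_S.$$
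*The absolute values of its coefficients sum to at most $s$, and*
$$\mathbb E_{\mathbf P}|f-p^\star|\le3se^{-\beta d/8}+s3^d\sqrt\tau.$$

Thus the large uniform Fourier coefficients can be detected under $\mathbf P$, and they suffice for prediction under $\mathbf P$.

## 4 Methods to Learn from Local Perturbations

### 4.1 Growing Active Sets

Theorem 3.1 suggests repeatedly repairing the empty term. Set
$$w=\lceil\beta^{-1}\ln(8s/\epsilon)\rceil,\qquad k=\lceil s\ln(8/\epsilon)\rceil,\qquad\eta=\frac{\epsilon}{16k}.$$
Take $W,L$ from (2), and put $\Lambda=8\alpha WL$.

**Algorithm 1: learning by repairing active sets**

1. Perform $\lceil\Lambda^w\ln(2s/\delta)\rceil$ independent runs. Each run records $A=\emptyset$ and then repeats the following at most $w$ times.
   - Draw up to $\lceil\beta^{-w}/\eta\rceil$ samples, stopping at the first one in $Z(A)$. If there is none, end the run.
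   - Use that sample to repair $A$. Replace $A$ by $A'$ and record it.
2. Draw $O(\eta^{-2}(nk+\ln(1/\delta)))$ fresh labeled samples. Keep the recorded terms whose empirical value of $\operatorname{err}$ is at most $2\eta$.
3. For up to $k$ rounds, select a kept term that covers the most uncovered positive samples. Return the disjunction of the selected terms.

**Theorem 4.1.** *Under **A1**, **A2** and **A3** with $r=1$, Algorithm 1 returns a DNF formula with at most $\lceil s\ln(8/\epsilon)\rceil$ terms. With probability at least $1-\delta$, its error is at most $\epsilon$. The running time is*
$$\operatorname{poly}(n,\log(1/\delta))\cdot(s/\epsilon)^{O(\log\log(s/\epsilon))}.$$

### 4.2 Restricting the Hypothesis Space

For disjoint terms, features with a frequent joint effect must belong to a single short term. This leaves only polynomially many feature sets to consider. With $C$ from Theorem 3.2, set
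$$d=\lceil8\beta^{-1}\ln(48s/\epsilon)\rceil,\qquad\tau=\left(\frac{\epsilon}{16s3^d}\right)^2,\qquad\kappa=\beta^d\left(\frac\tau{2s}\right)^C,$$
and let $K=1+s2^d(4s/\kappa)^{1/\beta}$.

**Algorithm 2: learning from joint perturbations**

1. Start with $\mathcal L=\{\emptyset\}$.
2. For $j=1,\ldots,d$, consider each set $S$ obtained by adding one feature to a member of $\mathcal L$ of size $j-1$. Estimate $\iota(S)$ within $\kappa/4$ on fresh samples, with failure probability at most $\delta/(2nK)$. Add $S$ if the estimate is at least $\kappa/2$. Abort if $|\mathcal L|>K$.
3. On polynomially many fresh samples, minimize the empirical mean of $|f-p|$ over $p=\sum_{S\in\mathcal L}a_S\chi_S$ with $\sum_S|a_S|\le s$. Return $\theta=\mathbb I[p\ge1/2]$.

**Theorem 4.2.** *Under **A1**, **A2′** and **A3** with $r=d=O(\log(s/\epsilon))$, Algorithm 2 runs in time $\operatorname{poly}(n,s,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a model with error at most $\epsilon$. In particular, this holds for all decision trees with at most $s$ leaves, regardless of depth.*

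### 4.3 The Price of Small Perturbations

We next examine the exponent in Theorem 4.1. A *$w$-junta* is a function of at most $w$ features.

**Proposition 4.3.** *Let $w=2^m-1$, let $1\le r\le w/(2m)$, and put $N=\lfloor w^2/(4rm)\rfloor$. Suppose DNF formulas with at most $w2^w$ terms on at most $w^2$ features can be learned to error $2^{-w}\epsilon$ in time $t$, under the uniform distribution with $r$-local queries. Then $w$-juntas on $N$ features can be learned to error $\epsilon$ from uniform random examples alone, with the same confidence, in time $t\,2^{O(w)}$.*

Fix $0<a<1$ and take $\epsilon=2^{-w-2}$. For $r=O(w^{1-a})$, exhaustive search for the junta takes time $2^{\Theta(w\log w)}$. Improving the exponent in Theorem 4.1 to $o(\log\log(s/\epsilon))$, even with locality $(\log(s/\epsilon))^{1-a}$, would reduce this to $2^{o(w\log w)}$. We know of no such junta algorithm, and statistical query algorithms cannot achieve it (Blum et al., 1994).

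## 5 Discussion

**Is polynomial time possible for all DNF formulas?** Awasthi et al. also asked this for $O(\log n)$-local queries, and we do not settle it. Theorem 4.2 covers disjoint terms. Proposition 4.3 concerns smaller locality, and is a reduction rather than an unconditional lower bound.

**The annotator need not supply explanations.** Algorithm 1 only asks whether single flips change the label of a positive sample. These answers may reveal a small part of an active set, or none of it. Theorem 3.1 shows how to combine them across samples.

**The output can be slightly larger than the target.** Algorithm 1 returns $O(s\log(1/\epsilon))$ terms. We make no claim about returning exactly $s$.

## 6 Conclusion

We turned a test for reliance on the wrong features into a method for recovering active sets. Under every locally smooth distribution, single-feature perturbations suffice to learn polynomial-size DNF formulas as DNF formulas in time $n^{O(\log\log n)}$. Perturbations of logarithmically many features suffice to learn decision trees of any depth in polynomial time.

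## References

- J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. DNF learning via locally mixing random walks. *STOC*, 2025.
- P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. *COLT*, 2013.
- G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution free learning with local queries. *ALT*, 2020.
- G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *Journal of the ACM*, 2022.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- N. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 1995.
- M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. *COLT*, 2025.
- J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 1997.
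- E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.
- F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 1991.
- R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.
- K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*, 1990.
- H. Wang, Z. Huang, H. Zhang, Y. J. Lee, and E. P. Xing. Toward learning human-aligned cross-domain robust models by countering misaligned features. *UAI*, 2022. arXiv:2111.03740.

## A Proofs of Theoretical Discussions

### A.1 Lemma A.1 and Proof

**Lemma A.1.** *Assume **A1** and **A2**, and let $Y\subseteq f^{-1}(0)$ be nonempty. For $y\in Y$, let $b(y)$ count the features $i$ such that $y^i$ satisfies a term of $f$ of width at most $W$. Then*
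$$\mathbb E[b(y)\mid y\in Y]\le\beta^{-1}W\ln\frac1{\mathbf P(Y)}.$$

*Proof.* Let $\mathbf Q$ be $\mathbf P$ conditioned on $Y$. For any ordering of the features, the chain rule gives
$$\ln\frac1{\mathbf P(Y)}=\mathrm{KL}(\mathbf Q\|\mathbf P)=\sum_i\mathbb E_{y\sim\mathbf Q}\,\mathrm{KL}\big(\mathbf Q_i(\cdot\mid y_{<i})\,\|\,\mathbf P_i(\cdot\mid y_{<i})\big),$$
where $y_{<i}$ denotes the earlier features.

Call $i$ *forced* if some term of $f$ has a literal on $i$ and all its other literals are already satisfied by $y_{<i}$. Since $\mathbf Q$ is supported on negative inputs, $y_i$ is then determined. The corresponding divergence is at least $-\ln(1-\beta)\ge\beta$. Thus the expected number of forced features is at most $\beta^{-1}\ln(1/\mathbf P(Y))$.

If $i$ is counted by $b(y)$, then $y$ violates some term of width at most $W$ only on feature $i$. In a uniformly random ordering, $i$ comes last among that term's features with probability at least $1/W$, and is then forced. Averaging over orderings proves the lemma. ∎

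### A.2 Theorem 3.1 and Proof

*Proof.* Let $Y=\{y:\mathbb I_A(y)=1,\ f(y)=0\}$, so that $\mathbf P(Y)=\operatorname{err}(A)>\eta$. Call a positive input *short* if it satisfies a term of $f$ of width at most $W$. Let $E$ be the set of positive inputs that are not short. By (1) and (2),
$$\mathbf P(E)\le se^{-\beta W}\le\beta^w\eta/2.\tag{5}$$

*The upper bound in (3).* Every $z\in Z(A)$ has a sensitive feature $i\notin\operatorname{var}(A)$, and then $y=z^i\in Y$. If $z$ is short, $i$ is counted by $b(y)$. By **A1** and Lemma A.1,
$$c(A)\le\mathbf P(E)+\alpha\sum_{y\in Y}\mathbf P(y)b(y)\le L\operatorname{err}(A).$$

*The lower bound in (3).* Fix $y\in Y$. Flipping all features on which $y$ violates $T$ gives a positive input. Choose an inclusion-minimal subset $B(y)$ of these features such that $z(y)=y^{B(y)}$ is positive. It has three properties.

- It is nonempty and disjoint from $\operatorname{var}(A)$, because $y$ is negative and satisfies $A\subseteq T$.
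- The input $z(y)$ satisfies the literals of $T$ on $B(y)$.
- By minimality, $B(y)\subseteq\operatorname{sens}(z(y))$.

In particular, $z(y)\in Z(A)$. For each fixed $B$, the map $y\mapsto y^B$ is injective, and $\mathbf P(y)\le\alpha^{|B|}\mathbf P(y^B)$. Hence, for any $F\subseteq\mathcal X$,
$$\mathbf P\{y\in Y:z(y)\in F\}\le\sum_{B\subseteq\operatorname{var}(T)}\alpha^{|B|}\mathbf P(F)\le\beta^{-w}\mathbf P(F).\tag{6}$$
Taking $F=Z(A)$ completes (3).

*The repair bound.* Let $Y'=\{y\in Y:z(y)\text{ is short}\}$. By (5) and (6),
$$\mathbf P(Y')\ge\operatorname{err}(A)-\eta/2\ge\operatorname{err}(A)/2.$$
A sensitive feature of a positive input belongs to every term of $f$ that the input satisfies. Therefore $|\operatorname{sens}(z(y))|\le W$ for $y\in Y'$.

For such $y$, the repair chooses the pair $(z(y),B(y))$ with probability at least
$$\frac{\mathbf P(z(y))}{c(A)}(2W)^{-|B(y)|}\ge\frac{\mathbf P(y)}{c(A)}(2\alpha W)^{-|B(y)|}.$$
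This choice gives $A'\subseteq T$. Distinct inputs $y$ give distinct pairs, since $y=z(y)^{B(y)}$. The expectation in (4) is thus at least $\mathbf P(Y')/c(A)\ge1/(2L)$. ∎

### A.3 Theorem 3.2 and Proof

*Proof.* We use a standard observation. Under **A1**, a nonzero multilinear polynomial of degree at most $\ell$ is nonzero with probability at least $\beta^\ell$. Indeed, choose a monomial of maximum degree and fix all other features. Its coefficient is unchanged, so some assignment to its features gives a nonzero value. That assignment has conditional probability at least $\beta^\ell$.

Draw independently $u\sim\mathbf P'$, $x\sim\mathbf P$ and a uniformly random subset $V\subseteq[n]$. Let $z$ agree with $x$ on $V$ and with $u$ elsewhere. Define two restrictions of $q$:

- $q_1$ fixes the features outside $V$ according to $u$;
- $q_2$ fixes the features in $V$ according to $x$.

In either restriction, each feature is fixed independently with probability $1/2$. By (1), a term $T$ survives with probability at most $(1-\beta/2)^{|T|}$. Consequently,
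$$\Pr(\deg q_j>\ell)\le se^{-\beta\ell/2}\qquad(j=1,2).$$

If $q(u)\ne0$, then $q_1$ is a nonzero polynomial. Given $V$ and $u$, the vector $x_V$ has a marginal of $\mathbf P$, which satisfies **A1**. For every integer $\ell\ge0$, the observation gives
$$\Pr(q(z)\ne0)\ge\beta^\ell\big(\Pr(q(u)\ne0)-se^{-\beta\ell/2}\big).\tag{7}$$
Likewise, if $q(z)\ne0$, then $q_2$ is a nonzero polynomial. Given only $V$ and $x_V$, the remaining features of $x$ satisfy **A1**. Hence
$$\Pr(q(x)\ne0)\ge\beta^\ell\big(\Pr(q(z)\ne0)-se^{-\beta\ell/2}\big).\tag{8}$$

Suppose the probability on the right of (7) or (8) is at least $t\in(0,1]$. Choosing $\ell=\lceil2\beta^{-1}\ln(2s/t)\rceil$ makes the left side at least
$$\beta^\ell t/2\ge\left(\frac t{2s}\right)^{C_0}$$
for some $C_0=C_0(\alpha)$, since $t/(2s)\le1/2$. Applying this first to (7) and then to (8) proves the theorem with $C=C_0(C_0+1)$. ∎

### A.4 Theorem 3.3 and Proof

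*Proof.* By **A2′**, $f=\sum_T\mathbb I_T$. The Fourier coefficients of $\mathbb I_T$ have magnitude $2^{-|T|}$ on subsets of $\operatorname{var}(T)$ and vanish elsewhere. Thus $\sum_S|\widehat f(S)|\le s$.

*High degrees.* Let $h_T$ be the part of $\mathbb I_T$ of degree greater than $d$. It vanishes unless $\ell=|T|>d$. By symmetry, $h_T(x)$ depends only on the number $v$ of literals of $T$ that $x$ violates. Parseval's identity under the uniform distribution gives
$$2^{-\ell}\binom\ell v h_T(x)^2\le2^{-\ell},\qquad\text{so}\qquad|h_T(x)|\le\binom\ell v^{-1/2}.$$

Under $\mathbf P$, both $v$ and $\ell-v$ stochastically dominate $\operatorname{Bin}(\ell,\beta)$. By the Chernoff bound, both are at least $\beta\ell/2$ except with probability $2e^{-\beta\ell/8}$. Since $\binom\ell v\ge2^{\min(v,\ell-v)}$,
$$\mathbb E_{\mathbf P}|h_T|\le2e^{-\beta\ell/8}+2^{-\beta\ell/4}\le3e^{-\beta d/8}.$$
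Summing over terms bounds the contribution of the high degrees.

*Small coefficients.* We have $\sum_{j\le d}\binom\ell j\le3^d(4/3)^\ell\le3^d2^{\ell/2}$. By subadditivity of the square root,
$$\sum_{\substack{|S|\le d\\|\widehat f(S)|<\tau}}|\widehat f(S)|\le\sqrt\tau\sum_{|S|\le d}|\widehat f(S)|^{1/2}\le\sqrt\tau\sum_T2^{-|T|/2}\sum_{j\le d}\binom{|T|}j\le s3^d\sqrt\tau.$$
This bounds their contribution at every input. Adding the two contributions proves the theorem. ∎

### A.5 Theorem 4.1 and Proof

*Proof.* Fix a term $T$ of $f$ with $|T|\le w$. Say that a run *finds* $T$ if it records some $A\subseteq T$ with $\operatorname{err}(A)\le\eta$.

*Finding the terms.* We claim that a run at $A\subseteq T$, with at least $|T\setminus A|$ steps remaining, finds $T$ with probability at least $\Lambda^{-|T\setminus A|}$. We induct on $|T\setminus A|$. The claim is immediate if $\operatorname{err}(A)\le\eta$, which includes the case $A=T$.

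Otherwise, (3) gives $c(A)\ge\beta^w\eta$. The run therefore obtains a sample in $Z(A)$ with probability at least $1-e^{-1}\ge1/2$. Given that it does, the sample has the conditional distribution required for a repair. Since $\Lambda=4L\cdot2\alpha W$ and $|B|\ge1$, induction and (4) bound the success probability below by
$$\frac12\,\mathbb E\Big[\mathbb I[A'\subseteq T]\,\Lambda^{|B|-|T\setminus A|}\Big]\ge\frac12\cdot4L\cdot\frac1{2L}\cdot\Lambda^{-|T\setminus A|}=\Lambda^{-|T\setminus A|}.$$

Thus each run finds $T$ with probability at least $\Lambda^{-w}$. By a union bound, with probability at least $1-\delta/2$ every term of width at most $w$ is found.

*Selecting the terms.* Consider the following events:

- $\{\mathbb I_A=1,\ f=0\}$, for every term $A$;
- $\{\theta\ne f\}$, for every DNF formula $\theta$ with at most $k$ terms;
- the event that some term of $f$ of width greater than $w$ is satisfied.

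There are $2^{O(nk)}$ such events. By Hoeffding's inequality, with probability at least $1-\delta/2$ all their empirical frequencies in Step 2 are accurate within $\eta$.

On these two successes, every term of width at most $w$ has a kept subterm. By (1), at most $s$ kept terms therefore cover all positive samples except for empirical mass $u\le\epsilon/8+\eta$. Whenever the uncovered positive mass is $g>u$, one of these terms covers at least $(g-u)/s$ more. After $k$ greedy rounds, the uncovered positive mass is at most
$$u+e^{-k/s}\le\epsilon/4+\eta.$$
The empirical mass of false positives is at most $2k\eta=\epsilon/8$. Hence the true error is at most $3\epsilon/8+2\eta\le\epsilon$.

*Resources.* Each query is a sample or a neighbor of one. Put $t=\ln(s/\epsilon)$. Then $w$, $W$ and $\ln(1/\eta)$ are $O(t)$, so $\Lambda=O(t^3)$ and $\Lambda^w=e^{O(t\ln t)}$. Each run takes time $\operatorname{poly}(n,s/\epsilon)$. Steps 2 and 3 take time polynomial in $n$ and the numbers of records and samples. This gives the stated bound. ∎

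### A.6 Theorem 4.2 and Proof

*Proof.* The algorithm makes at most $nK$ estimates, so with probability at least $1-\delta/2$ they are all accurate. Assume that they are.

For a term $T$, the function $\partial_S\mathbb I_T$ vanishes unless $S\subseteq\operatorname{var}(T)$. In that case it equals $\pm2^{-|S|}$ times the indicator of $T$ with its literals on $S$ removed. By **A2′**, $\partial_Sf$ is therefore a linear combination of at most $s$ term indicators.

*The list is small.* Every nonempty listed set has $\iota(S)\ge\kappa/4$. By (1) and a union bound, some term $T$ of $f$ satisfies
$$S\subseteq\operatorname{var}(T),\qquad e^{-\beta(|T|-|S|)}\ge\frac\kappa{4s}.$$
Such a term has width at most $d+\beta^{-1}\ln(4s/\kappa)$. Counting subsets of these terms gives $|\mathcal L|\le K$, so the algorithm does not abort.

*The list contains the support of $p^\star$.* Suppose $|S|\le d$ and $|\widehat f(S)|\ge\tau$. The function $\partial_Sf$ is bounded by one in absolute value and has uniform mean $\widehat f(S)$. It is therefore nonzero with uniform probability at least $\tau$. Theorem 3.2 gives $\iota(S)\ge(\tau/(2s))^C$.

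Let $S'\subseteq S$. The function $\partial_Sf=\partial_{S\setminus S'}\partial_{S'}f$ does not depend on the features in $S\setminus S'$. Whenever it is nonzero, some assignment to those features makes $\partial_{S'}f$ nonzero. By **A1**,
$$\iota(S')\ge\beta^d\iota(S)\ge\kappa.$$
By induction on size, every subset of $S$ is listed.

*Regression.* By Theorem 3.3 and the choice of $d$ and $\tau$, the polynomial $p^\star$ is feasible in Step 3 and has expected absolute loss at most $\epsilon/8$.

Every feasible polynomial has loss at most $s+1$ at every input. Rounding its coefficients toward zero to multiples of $\epsilon/(64K)$ changes its values by at most $\epsilon/64$. There are at most $(O(sK/\epsilon))^K$ rounded polynomials. By Hoeffding's inequality, $\operatorname{poly}(s,K,1/\epsilon,\log(1/\delta))$ samples make all feasible empirical losses accurate within $\epsilon/16$, with probability at least $1-\delta/2$.

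The minimizer $p$ then satisfies $\mathbb E_{\mathbf P}|f-p|\le\epsilon/4$. A classification error requires $|f-p|\ge1/2$, so $\theta$ has error at most $\epsilon/2$.

*Resources.* Evaluating $\partial_Sf$ uses at most $2^d$ queries, all within distance $d$ of a sample. The quantities $2^d$, $1/\kappa$ and $K$ are polynomial in $s/\epsilon$. Step 3 is a linear program of polynomial size. ∎

### A.7 Proposition 4.3 and Proof

*Proof.* Identify inputs with binary vectors. There is a binary linear BCH code of length $w=2^m-1$, distance at least $2r+1$ and codimension at most $rm$ (MacWilliams and Sloane, 1977).

Let $\mathcal C$ be the product of $b=\lfloor w/(rm)\rfloor$ copies of this code. It has length at most $w^2$, distance at least $2r+1$, codimension at most $w$, and dimension at least $bw/2\ge N$. Choose a systematic encoder $\operatorname{Enc}$, so that the message appears in fixed coordinates. Pad the examples of the unknown junta $h$ with independent uniform bits to reach the message length.

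Define $f(\operatorname{Enc}(u))=h(u)$, and let $f=1$ outside $\mathcal C$. At most $b2^w$ terms express that some block is not a codeword. At most $2^w$ further terms express $h$ on the message coordinates. Thus $f$ has a DNF formula with at most $w2^w$ terms.

To simulate a sample, draw an example $(u,h(u))$ and an independent uniform coset of $\mathcal C$. Find a minimum-weight representative $v$ of the coset, block by block, in time $2^{O(w)}$. Then $x=\operatorname{Enc}(u)+v$ is uniform.

Suppose a codeword lies within distance $r$ of $x$. Then $v$ has weight at most $r$, so that codeword is within distance $2r$ of $\operatorname{Enc}(u)$ and must equal it. We can therefore answer every $r$-local query around $x$: the answer is $h(u)$ at $\operatorname{Enc}(u)$ and $1$ elsewhere.

Run the assumed learner to obtain $\theta$. Since $\mathcal C$ has uniform measure at least $2^{-w}$, an error of at most $2^{-w}\epsilon$ for $\theta$ gives an error of at most $\epsilon$ for $u\mapsto\theta(\operatorname{Enc}(u))$.

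It remains to remove the padding bits. For each fixed message $u$, the simulation is symmetric under shifts of the padding, but a single setting of the padding need not attain the average error. We therefore use the randomized predictor that draws fresh uniform padding for each input. Its error equals that average, and is at most $\epsilon$. ∎
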